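# Consensus Averaging Makes the Hybrid ADMM Mesh Independent on Regular Trajectory Optimization Problems

Claude

*Autonomous unpublished manuscript*

**This article asks how the hybrid alternating direction method of multipliers (ADMM) of Pei, Wan, Dai, and Rea behaves as the number $N$ of time intervals grows. The method keeps two copies of the unknown vector of a nonconvex quadratically constrained quadratic program (QCQP), and its second stage averages them. We study equality-constrained Euler and trapezoidal transcriptions in quadrature-weighted norms, with bounds written through slack variables. On a uniformly regular level set, and with sufficiently large penalties independent of $N$, the averaged iteration converges from nearly feasible starts to a Karush–Kuhn–Tucker (KKT) point. It reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, uniformly in $N$. Near a regular KKT point satisfying a uniform second-order condition, it has a linear rate and a convergence radius independent of $N$. At the same points, the iteration without averaging has convergence factor at least $1-O(N^{-2})$ for fixed penalties. Even if its constant scalar penalties are tuned to each mesh, the worst-case accumulated error of its linearization is at least of order $N^{2/3}$. This follows from a condition-number bound whose exponent $2/3$ is sharp for general QCQPs.**

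## I. INTRODUCTION

Six-degree-of-freedom entry trajectory optimization is converted in [1] into a nonconvex QCQP by means of dual quaternions. The QCQP is solved by duplicating its unknown vector, so that each quadratic form becomes bilinear. The first stage applies the classical ADMM to the two copies, as in [2]. The second stage replaces both copies by their average after every sweep. The reported simulations use 31 nodes. It is natural to ask whether a finer mesh requires more iterations, and whether the averaging affects the answer.

Mesh independence is well understood for Newton-type methods [3], [4], [5], and multiplier methods for nonlinear optimal control have been analyzed in function space [6]. The ADMM of [1] neither factors the Hessian of the Lagrangian nor minimizes the augmented Lagrangian jointly, so these results do not apply to it. Standard rates for convex ADMM deteriorate with the condition number of the constraint matrix [7]. For a transcription, that number is of order $N$.

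Several recent works treat nonlinear constraints. ADMM with multiaffine constraints is studied in [8] and [9]. The linear rate in [9] requires a strongly convex objective and a dominant linear block. A proximal multiblock ADMM for discretized dynamics is analyzed in [10], with estimates that depend on the number of stages.

The closest guarantees concern linearized augmented Lagrangian methods [11], [12]. In particular, [12] proves $O(\varepsilon^{-2})$ complexity with a fixed penalty and the classical multiplier update. Its parameter conditions and constants involve an upper bound on the constraint Jacobian, which grows like $N$ here. Theorem V.8 of [1] asserts linear convergence to an optimal solution without tracking $N$. We do not use that theorem. Every KKT pair, optimal or not, is a fixed point of the iteration, so our conclusions concern KKT points.

This article makes three contributions.

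1) Under uniform regularity, the averaged iteration has admissible penalties, a region of convergence, and a complexity bound that are independent of $N$. A uniform second-order condition adds a local linear rate independent of $N$.
2) At every such second-order point, the classical iteration with fixed penalties has convergence factor at least $1-O(N^{-2})$.
3) No choice of constant scalar penalties restores a uniform linear error estimate there. The accumulated error of the linearized classical iteration is at least of order $\kappa^{2/3}$, where $\kappa$ measures the conditioning of the Jacobian. The exponent is sharp for general QCQPs.

To our knowledge, neither the mesh independence nor the lower bounds were previously known for this splitting.

Section II states the two iterations, and Section III describes the transcription. Sections IV and V give the upper and lower bounds. Section VI presents examples and limitations, and Section VII concludes. The longer proofs are in the appendices.

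## II. PRELIMINARY AND NOTATIONS

### A. Homogeneous QCQP

Let $\mathcal X$ and $\mathcal Y$ be finite-dimensional real Hilbert spaces. Let $A_0$ be self-adjoint and let $B:\mathcal X\times\mathcal X\to\mathcal Y$ be symmetric and bilinear. We consider

$$\min_u\ f(u)=\langle u,A_0u\rangle\quad\text{subject to}\quad c(u)=B(u,u)-a=0.\tag{1}$$

Write $J_u=B(u,\cdot)$ and $H(\mu)v=A_0v+J_v^*\mu$. These are half the constraint Jacobian and half the Hessian of the Lagrangian. A KKT pair satisfies $c(u^*)=0$ and $H(\mu^*)u^*=0$.

When $J_u$ is surjective, define

$$\bar\mu(u)=-(J_uJ_u^*)^{-1}J_uA_0u,\qquad g(u)=H(\bar\mu(u))u.$$

Thus $g(u)$ is the orthogonal projection of $A_0u$ onto $\ker J_u$.

### B. Classical and Hybrid Iterations

The augmented Lagrangian of [1], with $\rho=\zeta_1$ and $\sigma=\zeta_2$, is

$$\mathcal L=\langle x,A_0z\rangle+\langle\nu,x-z\rangle+\tfrac\rho2\|x-z\|^2+\langle\mu,B(x,z)-a\rangle+\tfrac\sigma2\|B(x,z)-a\|^2.$$

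A *sweep* minimizes $\mathcal L$ in $x$ and then in $z$, producing $x^{k+1}$ and $z^{k+1}$. The *classical iteration* sweeps from $z^k$ and sets

$$\nu^{k+1}=\nu^k+\rho(x^{k+1}-z^{k+1}),\qquad \mu^{k+1}=\mu^k+\sigma\big(B(x^{k+1},z^{k+1})-a\big).\tag{2}$$

The *hybrid iteration*, which is the second stage of [1], sweeps from $z=u^k$ with $\sigma=\sigma_k$ and sets

$$u^{k+1}=\tfrac12(x^{k+1}+z^{k+1}),\qquad \mu^{k+1}=\mu^k+\sigma_kc(u^{k+1}).\tag{3}$$

The multiplier $\nu$ never changes in this stage, and we take $\nu=0$. We hold $\rho$ fixed and omit the stopping test. The sequence $\sigma_k$ may be any nondecreasing sequence, which includes rule (47b) of [1].

The effect of averaging is visible for a square system. Suppose that the sweep solves $B(x,u)=a$ and $B(x,z)=a$ exactly, with $J_u$ and $J_x$ invertible. Symmetry gives $z=u$, so the sweep makes no progress. However,

$$\tfrac12(x+z)=u-(2J_u)^{-1}c(u)$$

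is the Newton iterate. For $u^2=a$, this is Heron's rule. Newton's method is invariant under linear transformations of the equations, a fact used for mesh independence in [13]. We show that enough of this invariance survives in (3).

## III. PROBLEM FORMULATION

### A. Discretized Trajectory Problem

Let $u_j=(y_j,v_j)$, $j=0,\dots,N$, where $y_j$ is the state and $v_j$ collects controls, intermediate variables, and slacks. A static block $\theta$ contains $u_0$, $u_N$, the reciprocal flight time $\tau$, and any other parameters, such as a homogenizing variable. The unknown is $u=(\theta,u_1,\dots,u_{N-1})$, and the problem is

$$\begin{aligned}\min\quad&f_0(\theta)+\frac1N\sum_{j=1}^{N-1}f_1(\theta,u_j)\\ \text{subject to}\quad&\tau N(y_j-y_{j-1})-F^-(\theta,u_{j-1})-F^+(\theta,u_j)=0,&&1\le j\le N,\\&\Psi(\theta,u_j)=a_\Psi,&&1\le j<N,\\&b(\theta)=a_b.\end{aligned}\tag{4}$$

Here $f_0,f_1,F^\pm,\Psi,b$ are homogeneous quadratic maps independent of $N$. The Euler and trapezoidal rules have this form. Polynomial dynamics are reduced to it by intermediate variables. A bound $|v|\le\bar v$ is written as $v^2+\check v^2=\bar v^2$, with slack $\check v$.

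### B. Norms

We use the quadrature weights

$$\|u\|_p^p=|\theta|^p+\frac1N\sum_{j=1}^{N-1}|u_j|^p\quad(p=1,2),$$

and $\|u\|_\infty$ is the largest Euclidean norm of a block. A residual $r=(r^b,r_j^\Psi,r_j^F)$ is weighted likewise, with weight one on $r^b$ and $1/N$ on the other blocks. Both iterations are run in $\|\cdot\|=\|\cdot\|_2$, which amounts to a diagonal scaling of the QCQP.

Let $S:\mathcal Y\to\mathcal Z$ keep $r^b$ and $r^\Psi$ and replace $r_j^F$ by the integrated defect $N^{-1}\sum_{i\le j}r_i^F$. In $\mathcal Z$, the sum with $j=N$ belongs to the static block and has weight one. The invertible map $S$ is used only in the analysis.

### C. Regularity

**DEFINITION III.1** Let $M\ge1$. A point $u$ is *$M$-regular* if

$$\|u\|_\infty\le M,\qquad|\tau|\ge1/M,\qquad\|J_u^*\mu\|\ge\|\mu\|/M\quad\text{for all }\mu.$$

A KKT pair is *$M$-strong* if $u^*$ is $M$-regular, $\ker J_{u^*}\ne\{0\}$, and $\langle v,H(\mu^*)v\rangle\ge\|v\|^2/M$ on $\ker J_{u^*}$.

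These are uniform versions of linear independence of the constraints and of the second-order sufficient condition. The operator $H(\mu^*)$ may be indefinite.

**Assumption III.2** For a given level $\bar f$, every $u$ with $\|Sc(u)\|_\infty\le1/M$ and $f(u)\le\bar f+1/M$ is $M$-regular.

Unless stated otherwise, $C$, $\epsilon_0$, $\rho_0$, and the constants in $O(\cdot)$ depend only on $M$ and the fixed data of (4). They do not depend on $N$, $k$, $\rho$, or $\sigma_k$. The value of $C$ may change between occurrences.

## IV. CONVERGENCE ANALYSIS OF THE HYBRID ADMM

Put

$$\hat B=SB,\quad\hat c=Sc,\quad\hat J_u=SJ_u,\quad\hat H(\lambda)=H(S^*\lambda),\quad\Gamma_u=\hat J_u\hat J_u^*,\quad\Omega=SS^*.$$

Then $\bar\mu(u)=S^*\ell(u)$, where $\ell(u)=-\Gamma_u^{-1}\hat J_uA_0u$. We first bound these integrated quantities.

**LEMMA IV.1** The following statements hold for $p\in\{2,\infty\}$.

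1) $\|\hat J_v\|_p+\|\hat J_v^*\|_p\le C\|v\|_\infty$, $\|\hat H(\lambda)\|_p\le C(1+\|\lambda\|_\infty)$, and $\|\Omega\|_p\le C$.
2) If $u,u'$ lie within $\|\cdot\|_\infty$-distance $\epsilon_0$ of an $M$-regular point and $0\le\epsilon\le\epsilon_0$, then
$$\|(\Gamma_u+\epsilon\Omega)^{-1}\|_p+\|\ell(u)\|_\infty+\|g(u)\|_\infty\le C,\qquad\|\ell(u')-\ell(u)\|_p\le C\|u'-u\|_p.$$
3) At an $M$-strong pair, let $\Pi$ be the orthogonal projector onto $\ker J_{u^*}$ and let $W=\Pi H(\mu^*)\Pi+I-\Pi$. There is a norm with $\|v\|_p\le[v]_p\le C\|v\|_p$ such that
$$[(I-tW)v]_p\le\Big(1-\frac t{2M}\Big)[v]_p,\qquad0\le t\le\epsilon_0.$$

PROOF See Appendix A. ∎

Write $g^k=g(u^k)$ and define the defect

$$\delta_p^k=\|Sc(u^k)\|_p+\frac4{\sigma_k}\big\|S\big(\mu^k-\bar\mu(u^k)\big)\big\|_p.$$

**LEMMA IV.2** Let $\rho\ge\rho_0$ and $\sigma_{k+1}\ge\sigma_k\ge\rho^2$. Suppose that $u^k$ lies within $\|\cdot\|_\infty$-distance $1/\rho$ of an $M$-regular point and that $\delta_\infty^k\le1/\rho$. Then, for $p\in\{2,\infty\}$,

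$$\Big\|u^{k+1}-u^k+\frac3{2\rho}g^k\Big\|_p\le C\big(\delta_p^k+\rho^{-2}\|g^k\|_p\big),\tag{5}$$

$$\delta_p^{k+1}\le\tfrac12\delta_p^k+C\rho^{-2}\|g^k\|_p.\tag{6}$$

In particular, $\delta_\infty^{k+1}\le1/\rho$.

PROOF See Appendix B. ∎

Thus one hybrid step combines a projected gradient step with a restoration of feasibility, much as the gradient-restoration method [14] does by design. No upper bound on $J_u$ or $\sigma_k$ enters.

**THEOREM IV.3** Let Assumption III.2 hold. Let $\rho\ge\rho_0$ and $\rho^2\le\sigma_0\le\sigma_1\le\cdots$. Suppose that

$$f(u^0)\le\bar f,\qquad\|Sc(u^0)\|_\infty+\frac{\|S\mu^0\|_\infty}{\sigma_0}\le\frac1{5\rho}.$$

Then the hybrid iterates $u^k$ converge to a KKT point of (4), and

$$\sum_{k\ge0}\Big(\|g(u^k)\|^2+\rho^2\|Sc(u^k)\|^2\Big)\le C\rho.\tag{7}$$

Hence $\|g(u^k)\|+\|Sc(u^k)\|\le\varepsilon$ for some $k\le C\rho\,\varepsilon^{-2}$.

**THEOREM IV.4** Let $(u^*,\mu^*)$ be an $M$-strong pair of (4), and choose the penalties as in Theorem IV.3. Put

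$$e_p=\|u^0-u^*\|_p+\|S(\mu^0-\mu^*)\|_p/\sigma_0.$$

There is a constant $C$ such that, if $e_\infty\le1/(C\rho)$, the hybrid iterates satisfy

$$\|u^k-u^*\|_p\le C\Big(1-\frac1{2M\rho}\Big)^ke_p,\qquad p\in\{2,\infty\}.\tag{8}$$

PROOF Both theorems are proved in Appendix C. ∎

Each sweep solves two positive definite block tridiagonal systems with a border of fixed width. Under Theorem IV.4 with $\rho=\rho_0$, accuracy $\varepsilon$ therefore costs $O(N\log(1/\varepsilon))$ arithmetic operations.

## V. LOWER BOUNDS FOR THE CLASSICAL ADMM

The two theorems of this section apply to the general problem (1). Their constants do not depend on the dimension.

**Assumption V.1** At a KKT pair, write $J=J_{u^*}$ and $H=H(\mu^*)$. The map $J$ is surjective, $\ker J\ne\{0\}$, and the least singular value of $J$ lies in $[1/M,M]$. Moreover, $\|H\|\le M$ and $\langle v,Hv\rangle\ge\|v\|^2/M$ on $\ker J$.

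Put $\kappa=\|J\|$, which is within a factor $M$ of the condition number of $J$. Let

$$G=\sigma J^*J/\rho,\qquad\bar H=H/\rho,\qquad K=G-I+\bar H.$$

We linearize the classical iteration at $x=z=u^*$, $\nu=0$, $\mu=\mu^*$. In the linearization, $x,z$ denote deviations, $\nu$ is divided by $\rho$, and $m=J^*(\mu-\mu^*)/\rho$. The optimality conditions of the sweep and (2) give

$$\begin{aligned}\bar Hz^{k+1}+\nu^{k+1}+m^{k+1}&=K(z^{k+1}-z^k),&\nu^{k+1}&=\nu^k+x^{k+1}-z^{k+1},\\ \bar Hx^{k+1}-\nu^{k+1}+m^{k+1}&=0,&m^{k+1}&=m^k+G(x^{k+1}+z^{k+1}).\end{aligned}\tag{9}$$

The *convergence factor* $r_{\rm cl}$ is the spectral radius of this map on the states $(z,\nu,m)$ with $m\in\operatorname{range}J^*$.

**THEOREM V.2** Under Assumption V.1, there is a constant $C_{\rho,\sigma}$, depending only on $M,\rho,\sigma$, such that

$$1-r_{\rm cl}^2\le C_{\rho,\sigma}\frac{\dim\mathcal X}{\operatorname{tr}(J^*J)}.$$

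To compare all penalty choices, we also account for the transient. Let the *accumulated error* $\mathcal A(\rho,\sigma)\in[1,\infty]$ be the least constant such that every solution of (9) with $\nu^0=0$ satisfies

$$\|z^0\|+\sum_{k\ge1}\big(\|x^k\|+\|z^k\|\big)\le\mathcal A\,\big(\|z^0\|+\rho\|m^0\|\big).$$

**THEOREM V.3** Under Assumption V.1,

$$\mathcal A(\rho,\sigma)\ge\kappa^{2/3}/C\qquad\text{for all }\rho,\sigma>0,$$

where $C$ depends only on $M$.

PROOF Both theorems are proved in Appendix D. ∎

**COROLLARY V.4** Let $(u^*,\mu^*)$ be an $M$-strong pair of (4), with $N$ sufficiently large.

1) The classical iteration has $r_{\rm cl}\ge1-C_{\rho,\sigma}N^{-2}$, with $C_{\rho,\sigma}$ independent of $N$.
2) Let $\rho,\sigma>0$, $R\ge1$, and $0\le q<1$ depend arbitrarily on $N$. Suppose that the nonlinear classical iteration satisfies
$$\|x^k-u^*\|+\|z^k-u^*\|\le Rq^k\big(\|z^0-u^*\|+\|J^*(\mu^0-\mu^*)\|\big),\quad k\ge1,$$
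for all sufficiently close starts with $\nu^0=0$. Then $R/(1-q)\ge N^{2/3}/C$.

PROOF Lemma IV.1 gives $\|H\|\le C$. Let $\mu$ have all dynamic components equal to one unit vector, with its other components zero. Then $\|\mu\|=1$ and $\mu=S^*\lambda$ for a static unit vector $\lambda$. Hence $\|J^*\mu\|\le C$, and Assumption V.1 holds with a constant independent of $N$.

A unit vector $v$ supported on one interior state coordinate has $\|Jv\|\ge N/(2M)-C$. Therefore $\kappa\ge N/C$ and $\operatorname{tr}(J^*J)\ge N^3/C$, while $\dim\mathcal X\le CN$. Theorem V.2 gives 1).

For 2), differentiate the assumed estimate at the KKT pair for each $k$ and sum. This gives $\mathcal A\le R/(1-q)$, and Theorem V.3 applies. ∎

In contrast, $e_2\le C(\|u^0-u^*\|+\|J^*(\mu^0-\mu^*)\|)$. By (8), the hybrid iterates obey an estimate of the type in 2) with both $R$ and $q$ independent of $N$.

## VI. EXAMPLES AND SCOPE

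### A. A Dual-Quaternion Rigid Body

The kinematics $\dot{\tilde q}=\frac12\tilde q\otimes\tilde w$ and the Newton–Euler equations with body force and moment as controls are quadratic. Take a fixed horizon and a free final state. Impose $\tau^2=1$ and $\tau y_0=y^{\rm init}$, use $\tau$ to homogenize, and apply explicit Euler. Bound each control component by a slack equation with $\bar v>0$.

Assumption III.2 then holds at every level, with one $M$ for all large $N$. Indeed, all admissible continuous trajectories are uniformly bounded. If $\|Sc(u)\|_\infty\le\varepsilon$ with $\varepsilon$ small, Gronwall's inequality places the states of $u$ or $-u$ within $C(\varepsilon+1/N)$ of such a trajectory. To solve $J_uw=r$, solve the static equations, move radially on each slack circle, and determine the states forward from $\hat J_uw=Sr$. Gronwall's inequality gives $\|w\|\le C\|r\|$, which is the required regularity.

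If the cost is the squared norm of the controls, the coasting trajectory with $\mu^*=0$ is also $M$-strong for some $M$ independent of $N$.

### B. Sharpness of the Exponent

**PROPOSITION VI.1** Consider the minimization of $u_2^2+u_3^2$ in $\mathbb R^3$ subject to $\kappa u_1^2=\kappa$ and $2u_1u_2=0$. The pair $u^*=(1,0,0)$, $\mu^*=0$ satisfies Assumption V.1 with $M=1$. For large $\kappa$,

$$\mathcal A(\kappa^{2/3},\kappa^{-2/3})\le C\kappa^{2/3}.$$

PROOF See Appendix E. ∎

### C. Inequality Constraints

In [1], an inequality is included in a subproblem when a switch evaluated at the current iterates is on. The next result explains why we use slacks.

**PROPOSITION VI.2** Apply the second stage of [1], with $\nu=0$, to the minimization of $-u^2$ subject to $u^2\le1$. Let the constant in the switch equal the fixed inequality penalty $\sigma$. For every fixed $\rho\ge3$ and all sufficiently large $\sigma$, the iteration has an attracting orbit of period two.

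PROOF See Appendix E. ∎

We have not verified our assumptions for the Mars entry data of [1], and we report no simulations. Active state constraints can destroy uniform regularity. Bang–bang controls are compatible with Theorem IV.3, as Section VI-A shows, but they need not satisfy the uniform second-order condition.

## VII. CONCLUSION

On uniformly regular equality-constrained transcriptions, averaging the two copies makes the ADMM of [1] mesh independent from nearly feasible starts, for large enough penalties. Without averaging, no constant scalar penalties give a uniform linear error estimate at an $M$-strong pair. The lower bounds do not cover matrix-valued or iteration-dependent penalties.

## APPENDIX A
## PROOF OF LEMMA IV.1

Call an operator between $\mathcal X$ and $\mathcal Z$, or on either space, *admissible* if it equals $D+R$, where $D$ is block diagonal with blocks of norm at most $C$ and $\|Rv\|_\infty\le C\|v\|_1$. The total weight is at most two. Hence admissible operators are bounded for $p=2,\infty$, and their sums, products, and adjoints are admissible.

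The $j$th integrated dynamic constraint is $\tau(y_j-y_0)$ minus $1/N$ times a sum of single-node quadratic terms. Consequently, $\hat J_v$ is admissible for $\|v\|_\infty\le1$. For $\mu=S^*\lambda$, we have

$$\mu_i^F=\lambda_N^F+\frac1N\sum_{j=i}^{N-1}\lambda_j^F,\qquad\mu^\Psi=\lambda^\Psi,\qquad\mu^b=\lambda^b.\tag{10}$$

Thus $\Omega$ is admissible. So is $\hat H(\lambda)$ for $\|\lambda\|_\infty\le1$, since its quadratic form has bounded coefficients relative to the weights and does not couple distinct interior nodes. Scaling proves 1).

Next, let $T=D+R$ be admissible and self-adjoint, with $T\succeq hI$ for a fixed $h\in(0,1]$. We claim that $D$ can be chosen self-adjoint with $D\succeq hI/2$. Symmetrize the decomposition and make the static block of $D$ the identity. If $v$ is supported at one node, then $\|v\|_1^2=\|v\|^2/N$, so

$$\langle v,Dv\rangle\ge(h-C/N)\|v\|^2.$$

This proves the claim for $N\ge2C/h$. For smaller $N$, take $D=I$ and use $\|v\|_\infty\le N\|v\|_1$. The identity

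$$T^{-1}=D^{-1}-D^{-1}RD^{-1}+D^{-1}RT^{-1}RD^{-1}$$

and the bound $\|T^{-1}\|_2\le1/h$ now show that $T^{-1}$ is admissible.

Let $u$ be $M$-regular and $\mu=S^*\lambda$. Then $\|\mu\|\le M\|\hat J_u^*\lambda\|$. By (10), the $y_j$-component of $\hat J_u^*\lambda$ is

$$\tfrac\tau2\lambda_j^F+O\big(|\mu_j^F|+|\mu_{j+1}^F|+|\mu_j^\Psi|\big),\qquad1\le j<N.$$

This bounds the weighted norm of the interior $\lambda_j^F$, and (10) bounds the remaining components. Therefore $\|\lambda\|\le C\|\hat J_u^*\lambda\|$, and $\Gamma_u^{-1}$ is admissible.

A Neumann series extends the bounds on the inverse to nearby $u$ and small $\epsilon$. The bounds on $\ell$ and $g$ follow from their definitions. Since $\hat J_ug(u)=0$,

$$\Gamma_{u'}\big(\ell(u')-\ell(u)\big)=-\hat J_{u'}\hat H(\ell(u))(u'-u)-\hat B\big(g(u),u'-u\big).$$

This completes 2).

At an $M$-strong pair, $\Pi=I-\hat J_{u^*}^*\Gamma_{u^*}^{-1}\hat J_{u^*}$ and $W$ are admissible, and $W\succeq I/M$. The decomposition above gives, for small $t$,

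$$\|(I-tW)v\|_2\le(1-t/M)\|v\|_2,$$

$$\|(I-tW)v\|_\infty\le\big(1-t/(2M)\big)\|v\|_\infty+C_1t\|v\|_2.$$

Take $[v]_2=\|v\|_2$ and $[v]_\infty=\|v\|_\infty+2MC_1\|v\|_2$ to obtain 3). ∎

## APPENDIX B
## PROOF OF LEMMA IV.2

Drop the index $k$ and mark the next iterate by $+$. Let $x,z$ be the results of the sweep. Put

$$d_x=\tfrac12(x-u),\quad d_z=\tfrac12(z-u),\quad w=d_x-d_z,\quad\epsilon=\rho/\sigma\le1/\rho.$$

Write $\mu=S^*\lambda$, $\ell=\ell(u)$, and $\beta=\Omega(\lambda-\ell)/\sigma$. Then $\delta=\delta_p=\|\hat c\|_p+4\|\beta\|_p$. Let $\alpha=\|g\|_p/\rho+\delta$. All $O(\cdot)$ terms are measured in $\|\cdot\|_p$, and $\alpha\le C/\rho$ when $p=\infty$.

Define $\xi,\eta$ by

$$S^*\xi=\mu+\sigma\big(B(x,u)-a\big),\qquad S^*\eta=\mu+\sigma\big(B(x,z)-a\big).$$

These definitions and the optimality conditions of the sweep give

$$2\rho d_x=-\hat H(\xi)u,\qquad\Omega(\xi-\lambda)/\sigma=\hat c+2\hat J_ud_x,\tag{11}$$

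$$2\rho w=\hat H(\eta)x,\qquad\Omega(\eta-\xi)/\sigma=2\hat J_xd_z.\tag{12}$$

*The $x$-update.* Since $\hat J_ug=0$, (11) becomes

$$2\rho d_x=-g-\hat J_u^*(\xi-\ell),\qquad(\Gamma_u+\epsilon\Omega)(\xi-\ell)=\rho(\hat c+\beta).$$

Lemma IV.1 yields

$$\xi-\ell=O(\rho\delta),\qquad d_x=-\frac g{2\rho}+O(\delta).$$

In particular, $\|\xi\|_\infty\le C$ and $\|x-u\|_\infty\le C/\rho$. Thus Lemma IV.1 also applies at $x$.

*The $z$-update.* Put $d=2d_x-\hat H(\xi)d_x/\rho$. Substituting $x=u+2d_x$ and (11) into (12) gives

$$d_z=d-\frac1{2\rho}\hat J_x^*(\eta-\xi),\qquad(\Gamma_x+\epsilon\Omega)(\eta-\xi)=2\rho\hat J_xd.$$

We have $d=-g/\rho+O(\delta+\alpha/\rho)$ and $\hat J_xg=2\hat B(d_x,g)=O(\alpha)$. Hence $\hat J_xd=O(\delta+\alpha/\rho)$, and

$$\eta-\xi=O(\rho\alpha),\qquad d_z=-\frac g\rho+O(\delta+\alpha/\rho).$$

Since $u^+-u=d_x+d_z$, this proves (5). It also gives $w=O(\alpha)$ and $\ell^+-\ell=O(\alpha)$.

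*The multiplier update.* Symmetry gives $B(u^+,u^+)=B(x,z)+B(w,w)$. Thus $\mu^+=S^*\eta+\sigma B(w,w)$. Using $\|w\|_\infty\le C/\rho$ and $\sigma\ge\rho^2$, we obtain

$$\tilde\beta:=\frac{\Omega(\lambda^+-\ell^+)}\sigma=\hat B(w,w)+\frac{\Omega(\eta-\ell^+)}\sigma=O(\alpha/\rho).$$

Moreover, (3) implies

$$\hat c^+=\tilde\beta-\beta+\Omega(\ell^+-\ell)/\sigma=-\beta+O(\alpha/\rho).$$

Because $\sigma^+\ge\sigma$,

$$\delta^+\le\|\hat c^+\|_p+4\|\tilde\beta\|_p\le\delta/4+C\alpha/\rho.$$

This proves (6) for large $\rho_0$. The last assertion follows from $\|g\|_\infty\le C$. ∎

## APPENDIX C
## PROOFS OF THEOREMS IV.3 AND IV.4

*Proof of Theorem IV.3.* We use Fletcher's multiplier function [15],

$$\varphi(u)=f(u)+\langle\ell(u),\hat c(u)\rangle.$$

Suppose that $u=u^k$ is $M$-regular and $\delta_\infty^k\le1/\rho$. Put $\Delta=u^+-u$, $\delta=\delta_2^k$, and $\alpha_k=\|g\|/\rho+\delta$. Since the Lagrangian is quadratic,

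$$\varphi(u^+)-\varphi(u)=2\langle g,\Delta\rangle+\langle\Delta,\hat H(\ell)\Delta\rangle+\langle\ell^+-\ell,\hat c^+\rangle.$$

The last two terms are $O(\alpha_k^2)$. By (5) and Young's inequality, for large $\rho_0$ and some $C_1\ge1$,

$$\varphi(u^+)-\varphi(u)\le-2\|g\|^2/\rho+C_1\rho\delta^2.$$

By (6), $(\delta^+)^2\le\delta^2/2+C\rho^{-4}\|g\|^2$. Therefore $\Phi_k=\varphi(u^k)+4C_1\rho(\delta_2^k)^2$ satisfies

$$\Phi_{k+1}\le\Phi_k-\|g^k\|^2/\rho-\rho(\delta_2^k)^2.\tag{13}$$

Initially, $u^0$ is $M$-regular and $\delta_\infty^0\le4/(5\rho)+C/\rho^2\le1/\rho$. Suppose that these two properties hold up to index $k$. Then $\delta_\infty^{k+1}\le1/\rho$, and $|\Phi_j-f(u^j)|\le C/\rho$ for $j\le k+1$. By (13), $f(u^{k+1})\le\bar f+2C/\rho$. Assumption III.2 then makes $u^{k+1}$ $M$-regular. This closes the induction. Since $|\Phi_k|\le C$, summing (13) proves (7).

Convergence of the whole sequence follows by the argument of [16]. Fix $N$ and $\rho$, and let $u^*$ be a cluster point. It is $M$-regular and, by (7), a KKT point. Also $D_k=\Phi_k-\varphi(u^*)$ decreases to zero.

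The function $\varphi$ is analytic near $u^*$. The Łojasiewicz inequality gives $|\varphi(u)-\varphi(u^*)|^\vartheta\le C'\|\nabla\varphi(u)\|$ on a neighborhood of $u^*$, for some $\vartheta\in[1/2,1)$. Here $C'$ may depend on $N$, $\rho$, and $u^*$. Since $\nabla\varphi=2g+(D\ell)^*\hat c$, we obtain $D_k^\vartheta\le C'\alpha_k$ whenever $u^k$ is in this neighborhood.

If $D_k=0$, then (13) and (5) make the sequence constant from index $k$. Otherwise, concavity, (13), and (5) give

$$\|u^{k+1}-u^k\|\le C'\big(D_k^{1-\vartheta}-D_{k+1}^{1-\vartheta}\big).$$

Start from an iterate close to $u^*$ with $D_k$ small. Telescoping shows that the sequence stays in the neighborhood and has finite length. It therefore converges to $u^*$. ∎

*Proof of Theorem IV.4.* Put $E=u-u^*$ and $\ell^*=\ell(u^*)$. We have the identities

$$g(u)=H(\mu^*)E+(\hat J_{u^*}+\hat J_E)^*\big(\ell(u)-\ell^*\big),\qquad\hat c(u)=2\hat J_{u^*}E+\hat B(E,E).$$

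Whenever $\|E\|_\infty\le C/\rho$, they imply

$$g=O(\|E\|_p),\quad\Pi g=\Pi H(\mu^*)E+O(\|E\|_p/\rho),\quad(I-\Pi)E=O(\delta_p+\|E\|_p/\rho).$$

In particular,

$$\|E\|_p\le C\big([\Pi E]_p+\delta_p\big).\tag{14}$$

Suppose that $\|E\|_\infty\le1/\rho$ and $\delta_\infty\le1/\rho$. Lemma IV.2 gives

$$\Pi E^+=\Big(I-\frac3{2\rho}W\Big)\Pi E+O\big(\delta_p+\rho^{-2}[\Pi E]_p\big).$$

Together with Lemma IV.1 and (6), this yields

$$[\Pi E^+]_p\le\Big(1-\frac3{4M\rho}+\frac{C_2}{\rho^2}\Big)[\Pi E]_p+C_2\delta_p,\qquad\delta_p^+\le\tfrac34\delta_p+\frac{C_2}{\rho^2}[\Pi E]_p.$$

For large $\rho_0$, the quantity $V_p=[\Pi E]_p+8C_2\delta_p$ therefore satisfies

$$V_p^+\le\Big(1-\frac1{2M\rho}\Big)V_p.$$

By (5), $\|E^+\|_\infty\le C/\rho$, so (14) also holds at the next iterate. Initially, $V_p\le Ce_p$. The smallness of $e_\infty$ and (14) thus preserve $\|E\|_\infty\le1/\rho$ and $\delta_\infty\le1/\rho$ by induction. Estimate (8) follows. ∎

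## APPENDIX D
## PROOFS OF THEOREMS V.2 AND V.3

Let $\Pi$ be the orthogonal projector onto $\ker J$. For a solution of (9) with $\nu^0=0$, set

$$X=\sum_{k\ge1}x^k\zeta^k,\quad Z=\sum_{k\ge1}z^k\zeta^k,\quad P=X+Z,\quad Q=X-Z,\quad s=1-\zeta.$$

The corresponding series for $\nu$ and $m$ are $Q/s$ and $(GP+\zeta m^0)/s$. Adding and subtracting the two equations on the left of (9) gives

$$(2G+s\bar H)P+2\zeta m^0=sK(sZ-\zeta z^0)=(2I-s\bar H)Q.\tag{15}$$

Suppose that $\zeta\notin\{0,1\}$ and that (15) has a nonzero solution with $z^0=m^0=0$. Then $\zeta^{-k}(X,Z,Q/s,GP/s)$ solves (9), so $1/\zeta$ is an eigenvalue of the iteration. For $\zeta=0$, the homogeneous system gives $(G+I)X=0$ and then $(G+I)Z=0$, so it has no nonzero solution.

*Proof of Theorem V.2.* We may assume $r_{\rm cl}<1$. Put $n=\dim\mathcal X$. In this proof, constants may depend on $M,\rho,\sigma$.

In the homogeneous system (15), substitute $Z=(P-Q)/2$. Multiply the first equation by $G^\dagger/2+\Pi/s$, where $G^\dagger$ is the pseudoinverse, and the second by $1/2$. The resulting operator on $(P,Q)$ is $T(s)=T_0+sT_1+s^2T_2$, where

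$$T_0=\begin{pmatrix}I-\Pi+\Pi\bar H&0\\0&I\end{pmatrix},\quad T_1=\frac12\begin{pmatrix}G^\dagger\bar H-\Pi K&\Pi K\\0&-\bar H\end{pmatrix},\quad T_2=\frac14\begin{pmatrix}-G^\dagger K&G^\dagger K\\-K&K\end{pmatrix}.$$

By Assumption V.1, the operators $T_0^{-1}$, $T_1$, and $G^\dagger K$ are bounded independently of $\kappa$. Factor

$$\det\big(T_0^{-1}T(s)\big)=\prod_{i=1}^{4n}(1-s\omega_i),$$

allowing $\omega_i=0$. Expanding the logarithm at $s=0$ gives

$$\sum_i\omega_i=-\operatorname{tr}(T_0^{-1}T_1)=O(n),$$

$$\sum_i\omega_i^2=\operatorname{tr}\big((T_0^{-1}T_1)^2\big)-2\operatorname{tr}(T_0^{-1}T_2)=-\tfrac12\operatorname{tr}G+O(n).$$

No $\omega_i$ equals one, and each nonzero $\omega_i$ gives the eigenvalue $\omega_i/(\omega_i-1)$. Thus $|\omega_i|\le r_{\rm cl}|\omega_i-1|$ for every $i$, or equivalently

$$(1-r_{\rm cl}^2)|\omega_i|^2\le r_{\rm cl}^2(1-2\operatorname{Re}\omega_i).$$

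Sum over $i$ and use $\sum|\omega_i|^2\ge|\sum\omega_i^2|$. The result is $(1-r_{\rm cl}^2)\operatorname{tr}G\le Cn$. ∎

*Proof of Theorem V.3.* Assume $\mathcal A<\infty$. Then $x^k,z^k\to0$ for every start with $\nu^0=0$, and (9) gives $m^k\to0$. We test three kinds of initial error.

*1) A multiplier error.* Let $z^0=0$, and let $m^0$ be a unit eigenvector of $J^*J$ for its least positive eigenvalue. Summing the update of $m$ gives $G\sum_{k\ge1}(x^k+z^k)=-m^0$. The sum therefore has norm at least $\rho/(\sigma M^2)$, so

$$1/\sigma\le M^2\mathcal A.\tag{16}$$

*2) A tangential error.* Let $m^0=0$, and let $z^0\in\ker J$ be a unit vector. By (9),

$$\Pi\bar H(x^{k+1}+z^k)=\Pi(z^k-z^{k+1}).$$

Summation gives $\rho\le M\mathcal A$. The first $x$-update gives $\Pi x^1=z^0-\Pi\bar Hz^0$, so $\mathcal A\ge1/(M\rho)$. With $\chi=1+1/\rho$, we conclude that

$$1+\rho\le C\mathcal A,\qquad\chi\le C\mathcal A.\tag{17}$$

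*3) An oscillating error.* Let $\gamma=\|G\|=\sigma\kappa^2/\rho$, with unit eigenvector $v$. We claim that

$$\gamma\le C\chi\mathcal A.\tag{18}$$

Fix a large constant $C_0=C_0(M)$. If $\gamma\le C_0\chi^2$, the claim follows from (17). Otherwise, choose $|\zeta|=1$ with $|s|^2=4/\gamma$. Then $\|s\bar H\|\le1$. Define

$$Q=(2I-s\bar H)^{-1}Kv,\qquad P=\frac{\gamma-1}{2\gamma}v+w,$$

where $w$ in the complexification of $\ker J$ is determined by $\Pi H(v-sP)=0$. The second-order condition gives $\|w\|\le C/|s|$. Set

$$Z=\tfrac12(P-Q),\qquad m^0=\frac{\bar H(v-sP)}{2\zeta},\qquad z^0=\frac{sZ-v/s}\zeta.$$

All three members of (15) then equal $Kv$. Moreover, $\Pi m^0=0$, $\rho\|m^0\|\le C$, and

$$Z=-\frac\gamma4v+O(\chi\sqrt\gamma).$$

For large $C_0$, this gives $\|Z\|\ge\gamma/8$. Since $|1-s|=1$,

$$\frac{s\gamma}4+\frac1s=\frac1{\bar s}+\frac1s=1.$$

Hence $\zeta z^0=-v+O(\chi)$, and $\|z^0\|\le C\chi$.

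If $1/\zeta$ is not an eigenvalue, (15) has a unique solution. In that case $Z$ is the series generated by the initial data $(z^0,m^0)$. Separating real and imaginary parts gives

$$\|Z\|\le2\mathcal A\big(\|z^0\|+\rho\|m^0\|\big).$$

The construction is continuous in $\zeta$ and there are finitely many eigenvalues, so this inequality holds in every case. This proves (18).

Finally, (17) and (18) give

$$\sigma\kappa^2=\rho\gamma\le C(1+\rho)\mathcal A\le C\mathcal A^2.$$

Multiplying by (16) yields $\kappa^2\le C\mathcal A^3$. ∎

## APPENDIX E
## PROOFS OF PROPOSITIONS VI.1 AND VI.2

*Proof of Proposition VI.1.* Here $J^*J=\operatorname{diag}(\kappa^2,1,0)$ and $H=\operatorname{diag}(0,1,1)$. With $t=\kappa^{-2/3}$, system (9) splits into three scalar modes $(G,\bar H)=(\gamma,h)$. Solving (15) gives

$$\frac Z\zeta=\frac{s\psi z^0-(2-sh)m^0}{s^2\psi+(2\gamma+sh)(2-sh)},\qquad\psi=(1-\gamma-h)(1-\gamma-sh).$$

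In the third mode $m^0=0$, and a factor $s$ cancels. For small $t$, the poles are simple and located as follows.

| $(\gamma,h)$ | Poles in $s$ |
|---|---|
| $(1/t,0)$ | $\pm2i\sqrt t/(1-t)$ |
| $(t^2,t)$ | $t(-1\pm i\sqrt3)+O(t^2)$ and $1/t+O(1)$ |
| $(0,t)$ | $-2t+O(t^2)$ and $1/t+O(1)$ |

Each pole has $|\zeta|\ge1+t/2$. Put $e=|z^0|+|m^0|/t$. The residues at the small poles are $O(e)$. So are those at the large poles, because the residues in each mode sum to $z^0$. Partial fractions give $\sum_k|z^k|\le Ce/t$.

By (9), $|x^1|\le Ce$ and $|x^{k+1}|\le C(|z^k|+|z^{k-1}|)$ for $k\ge1$. Hence $\mathcal A\le C/t$. ∎

*Proof of Proposition VI.2.* Let $y$ be the inequality multiplier divided by $\sigma$. The switch is on when $y+xz-1>0$ at the current copies. Put $t=1+1/\rho$ and $\gamma=t(1+t)/2\in(1,2)$.

A step with both switches off maps $(u,y)$ to $U=\gamma u$ and $Y=y+U^2-1$, provided $Y>0$. A following step with both switches on is smooth in $1/\sigma$ at zero when $U\ne0$ and $Y\ne1$. Its limit is $x=(1-Y)/U$, $z=U$. The limiting two-step map is therefore

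$$u'=\frac{2-y}{2\gamma u},\qquad y'=(\gamma u-u')^2.$$

It has the fixed point

$$u=\sqrt{2/(1+\gamma^2)},\qquad y=(\gamma-1)^2u^2.$$

The Jacobian there has trace $-1/\gamma$ and determinant $\gamma-1$. Since $1/\gamma<\gamma<2$, both eigenvalues lie inside the unit disk. By the implicit function theorem, an attracting fixed point persists for large $\sigma$.

It remains to check the switches. In the first step, both are off if $y+tu^2<1$. At the limiting fixed point, this is equivalent to $(\gamma-1)^2<t/\rho$. That inequality holds because $\gamma-1\le5/(3\rho)$ and $\rho\ge3$.

In the second step, $U>1$ and $Y>0$, so the first switch is on. The optimality condition for $x$ gives

$$Y+xU-1=\frac{1+\rho(1-x/U)}\sigma.$$

This is positive because $x$ is close to $(2-\gamma)u\in(0,U)$, so the second switch is on. Both multipliers are positive, so their projection onto $[0,\infty)$ is inactive. Since $u<1<U$, the orbit has period two. ∎

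## REFERENCES

[1] C. Pei, C. Wan, R. Dai, and J. R. Rea, "A hybrid ADMM for six-degree-of-freedom entry trajectory optimization based on dual quaternions," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 59, no. 3, 2023, doi: 10.1109/TAES.2022.3223333.

[2] C. Wan, C. Pei, R. Dai, G. Jing, and J. R. Rea, "Six-dimensional atmosphere entry guidance based on dual quaternion," in *Proc. AIAA Scitech Forum*, 2021, Art. no. 0507.

[3] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, "A mesh-independence principle for operator equations and their discretizations," *SIAM J. Numer. Anal.*, vol. 23, no. 1, pp. 160–169, 1986.

[4] A. L. Dontchev, W. W. Hager, and V. M. Veliov, "Uniform convergence and mesh independence of Newton's method for discretized variational problems," *SIAM J. Control Optim.*, vol. 39, no. 3, pp. 961–980, 2000.

[5] M. Hintermüller and M. Ulbrich, "A mesh-independence result for semismooth Newton methods," *Math. Program.*, vol. 101, pp. 151–184, 2004.

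[6] W. W. Hager, "Multiplier methods for nonlinear optimal control," *SIAM J. Numer. Anal.*, vol. 27, no. 4, pp. 1061–1080, 1990.

[7] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, "A general analysis of the convergence of ADMM," 2015, arXiv:1502.02009.

[8] W. Gao, D. Goldfarb, and F. E. Curtis, "ADMM for multiaffine constrained optimization," *Optim. Methods Softw.*, vol. 35, no. 2, pp. 257–303, 2020.

[9] Y. Chao, M. Ciebielski, J. Etesami, and M. Khadiv, "Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem," 2026, arXiv:2603.11919.

[10] B. Li and Y.-X. Yuan, "Convergent proximal multiblock ADMM for nonconvex dynamics-constrained optimization," 2025, arXiv:2506.17405.

[11] L. El Bourkhissi and I. Necoara, "Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints," 2023, arXiv:2301.08345.

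[12] B. Liu, K. Deng, Z. Wang, and Z. Wen, "A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates," 2026, arXiv:2608.19847.

[13] P. Deuflhard and F. A. Potra, "Asymptotic mesh independence of Newton–Galerkin methods via a refined Mysovskii theorem," *SIAM J. Numer. Anal.*, vol. 29, no. 5, pp. 1395–1412, 1992.

[14] A. Miele, R. E. Pritchard, and J. N. Damoulakis, "Sequential gradient-restoration algorithm for optimal control problems," *J. Optim. Theory Appl.*, vol. 5, pp. 235–282, 1970.

[15] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in *Integer and Nonlinear Programming*, J. Abadie, Ed. Amsterdam, The Netherlands: North-Holland, 1970.

[16] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.
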